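# ON THE CRITICAL SMOOTHNESS FOR DC DECOMPOSITIONS OF FUNCTIONS AND VECTOR MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smoothness that forces a mapping on $\mathbb R^n$ to be a difference of two cone-convex mappings. To a closed convex pointed generating cone $E$ in a Banach space $Y$ we attach an index $\beta(E)\in[0,1]$. For $1\le p,q\le\infty$, we prove that the Besov space $B^s_{p,q}(\mathbb R^n;Y)$ consists of such differences if $s>\sigma:=2+(n-1)\max\{\beta(E),1/p\}$, and that it does not if $0<s<\sigma$, or if $s=\sigma$ and $q>2$. We settle the case $s=\sigma$ completely for real functions, where the condition is $q\le\min\{p,2\}$, and for the positive cone of an infinite dimensional $L^r$, $1\le r<\infty$, where it is $q\le\min\{p,r,2\}$. The main tool for this case is a Littlewood–Paley criterion for DC functions. In particular, a square Dini condition on third differences makes a bounded continuous function DC in every finite dimension.

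**Keywords.** Besov space; DC function; Delta convex mapping; Order DC mapping; Square function.

## 1. INTRODUCTION

A real function is DC if it is a difference of two continuous convex functions. Before the optimality conditions or algorithms of DC optimization can be applied to a problem, one has to know that its data are of this form. The usual sufficient condition on $\mathbb R^n$ is a locally Lipschitz gradient (see [1, 2]).

In vector optimization, the objective takes values in a Banach space $Y$ ordered by a cone $E$. It is called *order DC* if it is a difference of two continuous $E$-convex mappings. Veselý and Zajíček introduced in [3] the class of *delta convex* mappings, which does not depend on $E$, and compared the two notions in [4, 5]. The notions differ in general. However, delta convex mappings are order DC if $E$ is solid, and also if the domain is an interval and $Y$ belongs to a class of Banach lattices containing every $L^r$.

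The positive cones of infinite dimensional $L^r$ spaces, $r<\infty$, are not solid. Huerga, Jiménez and Novo [6] handled nonsolid cones with a closed base in reflexive spaces by passing to the Henig dilations $E_\rho$. They showed that a $\mathscr C^{1,1}$ mapping on a Hilbert space is order DC for each $E_\rho$, with a decomposition of size $1/\rho$ [6, Remark 3.4(iii)]. This raises the question of how smooth a mapping must be to have a decomposition for $E$ itself.

We answer this question on $\mathbb R^n$ for every closed convex pointed generating cone. If smoothness is measured in $L^p$, the critical number of derivatives is

$$\sigma=2+(n-1)\max\{\beta(E),1/p\}, \tag{1.1}$$

where $\beta(E)$ is the growth exponent of the norm of a common upper bound of $N$ unit vectors (Theorem 3.1). Thus, the threshold for Hölder mappings is $(n+3)/2$ when $Y=L^2(0,1)$ and $n+1$ when $Y=L^1(0,1)$.

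The critical case is delicate even for real functions. In one variable, square summability conditions for differentiability go back to Weiss and Zygmund [7] and Stein and Zygmund [8]. In several variables, sufficient conditions can be read from representations by ridge functions. The theorem of Mao, Siegel and Xu [9] implies that the functions in $B^{(n+3)/2}_{2,2}$ are DC. He and Tian [10] obtained $L^p$-Sobolev versions of that theorem, and Li and Wang [11] treated Besov spaces with $p\le1$. For real functions and $p\le2$, our sufficient conditions overlap with these results. As far as we know, the sharp conditions for $p>2$ and $n\geq2$ are new, as is the dependence on the cone in (1.1).

We treat the critical case by proving that a bounded continuous function is DC as soon as its second order square function is dominated by the Hessian of a convex function (Theorem 4.1). From this we decide, for all $s>0$ and $1\le p,q\le\infty$, whether $B^s_{p,q}$ consists of order DC mappings, when the values are real or lie in an infinite dimensional $L^r$, $1\le r<\infty$ (Theorem 5.1).

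The rest of the work has five parts. Section 2 fixes the notation and introduces $\beta(E)$. Section 3 establishes the threshold (1.1). Section 4 proves the square function criterion, and Section 5 applies it to the critical case. Section 6 contains the conclusions.

## 2. PRELIMINARIES

Let $n\ge1$, let $Y$ be a real Banach space with closed unit ball $\mathbb B_Y$, and let $E\ne\{0\}$ be a closed convex pointed cone in $Y$. We write $y\le_E z$ if $z-y\in E$, and $E^+\subset Y^*$ denotes the positive polar cone. A mapping $H$ is $E$-convex if and only if $\xi\circ H$ is convex for all $\xi\in E^+$. A continuous mapping $F$ is delta convex if there is a continuous convex function $g$ such that $g+\xi\circ F$ is convex whenever $\|\xi\|_*\le1$.

We always assume that $E$ is *generating*, i.e., $E-E=Y$. Otherwise no smoothness suffices: taking a second difference shows that $x\mapsto|x|^2y$ can be order DC only if $y\in E-E$.

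We denote by $B_R$ the open Euclidean ball of radius $R$ centered at $0$, and we put $K_R=[-R,R]^n$. The constants implicit in $\lesssim$ may depend on $n$, $E$, $R$, the exponents and fixed auxiliary functions. They never depend on the mapping or on the scale indices.

**Definition 2.1.** An *$E$-control* of a continuous mapping $F$ on a convex set is a continuous mapping $G$ such that $G+F$ and $G-F$ are $E$-convex on that set. We put
$$[F]_R:=\inf\Big\{\sup_{B_R}\|G\| : G\text{ is an $E$-control of $F$ on }B_R\Big\}\in[0,\infty].$$
For real functions we take $E=\mathbb R_+$.

Clearly, $F$ is order DC if and only if it has an $E$-control on $\mathbb R^n$. Since $E$ is closed, controls can be summed. Hence, if $F=\sum_kF_k$ uniformly, then
$$[F]_R\le\sum_k[F_k]_R. \tag{2.1}$$

**Definition 2.2.** For $N\ge1$, let
$$\kappa(N):=\sup_{y_1,\dots,y_N\in\mathbb B_Y}\inf\{\|z\|: y_i\le_Ez\text{ for all }i\},\qquad \beta(E):=\inf_{N\ge2}\frac{\log\kappa(N)}{\log N}.$$

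Part (a) of the next lemma is the classical duality between directedness and additivity (see [12, Chapter 2]).

**Lemma 2.1.** *Let $\beta=\beta(E)$.*

(a) *$\kappa(N)$ is the least constant such that $\sum_{i=1}^N\|\xi_i\|_*\le\kappa(N)\|\sum_{i=1}^N\xi_i\|_*$ for all $\xi_i\in E^+$.*

(b) *$\beta\in[0,1]$, $\kappa(N)\ge N^\beta$, and $\kappa(N)\lesssim N^\gamma$ for each $\gamma>\beta$.*

(c) *Suppose that $m=1$ or $1\le m<1/\beta$. For each $(y_k)\in\ell_m(Y)$ there is $z\in E$ such that $\pm y_k\le_Ez$ for all $k$ and $\|z\|\lesssim(\sum_k\|y_k\|^m)^{1/m}$.*

*Proof.* (a) Let $P(y_1,\dots,y_N)$ be the infimum in the definition of $\kappa(N)$. By the Krein–Šmulian theorem on generating cones, each $y$ has an upper bound in $E$ of norm $\lesssim\|y\|$. So $P$ is sublinear and $P\lesssim\sum\|y_i\|$. Moreover, $P$ vanishes on $(-E)^N$ and $P(z,\dots,z)\le\|z\|$. It follows that a linear functional $(\xi_1,\dots,\xi_N)$ is dominated by $P$ exactly when all $\xi_i\in E^+$ and $\|\sum\xi_i\|_*\le1$. By the Hahn–Banach theorem, $P$ is the supremum of these functionals, which gives (a).

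(b) The function $\kappa$ is nondecreasing, $1\le\kappa(N)\lesssim N$, and (a) gives $\kappa(NM)\le\kappa(N)\kappa(M)$. Thus $\kappa(M)\le\kappa(N)^{k+1}$ if $N^k\le M<N^{k+1}$. Consequently $\log\kappa(M)/\log M$ converges to its infimum, and (b) follows.

(c) Any upper bound of $\{y,-y\}$ belongs to $E$. If $m=1$, we add such bounds, of norm $\lesssim\|y_k\|$. Otherwise, normalize and rearrange the nonzero terms so that $\|y_k\|\le k^{-1/m}$. The vectors $\pm y_k$ with $2^l\le k<2^{l+1}$ have an upper bound $z_l\in E$ with $\|z_l\|\le2^{1-l/m}\kappa(2^{l+1})$. By (b), we can take $z=\sum_lz_l$. □

The following lemma is a vector form of Hartman's localization principle [1].

**Lemma 2.2.** (a) *If $H$ is continuous and $E$-convex on $K_R$, there is $z\in E$ such that $\pm H\le_Ez$ on $K_R$ and $\|z\|\lesssim\sup_{K_R}\|H\|$.*

(b) *A continuous mapping $F:\mathbb R^n\to Y$ is order DC if and only if $[F]_R<\infty$ for all $R$.*

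*Proof.* (a) Let $z_0$ be an upper bound, of norm $\lesssim\sup_{K_R}\|H\|$, for the values of $\pm H$ at $0$ and at the vertices. Then $H(x)\le_Ez_0$ and $-H(x)\le_EH(-x)-2H(0)\le_E3z_0$. Take $z=3z_0$.

(b) Necessity is clear. For sufficiency, take a smooth partition of unity $(\chi_k)_{k\ge0}$ with $\operatorname{supp}\chi_k\subset\{k-1\le|x|\le k+1\}$, and $E$-controls $G_k$ of $F$ on $K_{k+2}$. Let $z_k$ be a bound as in (a) for both $G_k+F$ and $G_k-F$.

For $\xi\in E^+$, the convex functions $h=\xi\circ(G_k\pm F)$ satisfy $|h|\le\xi(z_k)$ on $K_{k+2}$, and so $|\nabla h|\le2\xi(z_k)$ almost everywhere on $K_{k+1}$. Therefore, in the sense of distributions,
$$D^2(\chi_kh)\ge-C_k\,\xi(z_k)\,\mathbf 1_{\operatorname{supp}\chi_k}I,$$
with $C_k$ independent of $\xi$. Let $g_k$ be a positive multiple of $|x|^2$ if $k\le2$, and of $(|x|^2-(k-2)^2)_+^3$ otherwise, such that $D^2g_k\ge C_kI$ on $\operatorname{supp}\chi_k$. Then each $\chi_k(G_k\pm F)+g_kz_k$ is $E$-convex. Hence the locally finite sum $\sum_k(\chi_kG_k+g_kz_k)$ is an $E$-control of $F$ on $\mathbb R^n$. □

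We now recall the function spaces (see [13] and, for vector values, [14, Chapter 14]). Fix a real even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $B_1$ and vanishes outside $B_2$. Let
$$F^{(j)}:=2^{jn}\varphi(2^j\cdot)*F,\qquad \Delta_0F:=F^{(0)},\qquad \Delta_jF:=F^{(j)}-F^{(j-1)}\quad(j\ge1).$$
For $s>0$ and $1\le p,q\le\infty$, the space $B^s_{p,q}(\mathbb R^n;Y)$ consists of those $F\in L^p(\mathbb R^n;Y)$ for which the norm $\|(2^{js}\|\Delta_jF\|_p)_j\|_{\ell_q}$ is finite. For noninteger $s$, $B^s_{\infty,\infty}$ is the Hölder space $\mathscr C^s$. We always use continuous representatives when they exist. The following facts are standard.

- **(B1)** $B^s_{p,q}\subset B^{s'}_{p,q'}$ if $s>s'$, or if $s=s'$ and $q\le q'$. If $s>n/p$, then $B^s_{p,q}$ embeds in the bounded continuous mappings, and $F=\sum_j\Delta_jF$ uniformly.
- **(B2)** If $\chi\in\mathscr C_c^\infty$, $1\le m\le p$ and $F\in B^s_{p,q}$, then $\chi F\in B^s_{m,q}$.
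- **(B3)** If $k>s$ is an integer and $\|D^lW_j\|_p\le a_j2^{j(l-s)}$ for $0\le l\le k$, then finite sums satisfy $\|\sum_jW_j\|_{B^s_{p,q}}\lesssim\|(a_j)\|_{\ell_q}$.
- **(B4)** If $p,q<\infty$, the finite sums $\sum_lf_ly_l$, with $f_l$ a Schwartz function and $y_l\in Y$, are dense in $B^s_{p,q}(\mathbb R^n;Y)$.

Finally, the Peetre maximal functions
$$F_j^*(x):=\sup_{y\in\mathbb R^n}\frac{\|\Delta_jF(y)\|}{(1+2^j|x-y|)^{n+1}}$$
are continuous and satisfy
$$\|D^l\Delta_jF\|\lesssim2^{jl}F^*_j,\qquad \|F_j^*\|_p\lesssim\|\Delta_jF\|_p,\qquad F_j^*(x)\le2^{n+1}F_j^*(y)\ \text{ if }|x-y|\le2^{-j}. \tag{2.2}$$
The last inequality is immediate. The first two follow by writing $\Delta_jF$ as its own convolution with a rescaled Schwartz function.

## 3. THE CRITICAL SMOOTHNESS FOR AN ARBITRARY ORDERING CONE

We begin with a necessary condition, which couples the behavior of a mapping on many parallel lines. Put $d=n-1$ and write $x=(t,x')\in\mathbb R\times\mathbb R^d$.

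**Lemma 3.1.** *Let $Z$ be a Banach space that embeds continuously in the bounded continuous mappings $\mathbb R^n\to Y$ and consists of order DC mappings. There is $C$ such that, for every $F\in Z$ of class $\mathscr C^2$ and every finite family $(\xi_a,x'_a)\in E^+\times[0,1]^d$,*
$$\sum_a\int_0^1|\partial_t^2\xi_a(F(t,x'_a))|\,dt\le C\,\Big\|\sum_a\xi_a\Big\|_*\|F\|_Z. \tag{3.1}$$

*Proof.* Fix $R$ with $K_2\subset B_R$. By (2.1), $[\cdot]_R$ is a finite, countably subadditive seminorm on $Z$. Every such seminorm on a Banach space is continuous (Zabreiko's lemma, [15, Lemma 1.6.3]). Hence, by Lemma 2.2(a), $F$ has an $E$-control $G$ with $\pm G\le_Ez$ on $K_2$ and $\|z\|\le C\|F\|_Z$.

The convex function $g_a(t)=\xi_a(G(t,x_a'))$ is bounded in modulus by $\xi_a(z)$ on $[-2,2]$. So the measure $g_a''$ has mass at most $4\xi_a(z)$ on $(0,1)$. This measure dominates $|\partial_t^2\xi_a(F(t,x_a'))|\,dt$, and it remains to sum over $a$. □

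We shall test (3.1) on the following mappings. Fix $\eta\in\mathscr C_c^\infty((-1,2))$ with $0\le\eta\le1$ and $\eta=1$ on $[0,1]$. Let $\mathscr D_j$ be the family of the $2^{jd}$ dyadic cubes $Q=2^{-j}(k+[0,1)^d)$ contained in $[0,1)^d$. Put $\psi_Q(x')=\prod_i\eta(2^jx'_i-k_i)$, so that $\psi_Q=1$ on $Q$. If $d=0$, each $\mathscr D_j$ has one element and $\psi_Q=1$. Given vectors $y_Q$ for each generation $1\le j\le J$, let
$$F(t,x')=\eta(t)\sum_{j=1}^J4^{-j}\cos(2^{j+1}\pi t)\sum_{Q\in\mathscr D_j}\psi_Q(x')\,y_Q. \tag{3.2}$$
This mapping is supported in $K_2$. The bumps of one generation have bounded overlap, so (B3) gives, for $\gamma\ge0$,
$$\|F\|_{B^{2+d\gamma}_{p,q}}\lesssim\Big\|\Big(2^{jd(\gamma-1/p)}\big\|(y_Q)_{Q\in\mathscr D_j}\big\|_{\ell_p(Y)}\Big)_{j\le J}\Big\|_{\ell_q}. \tag{3.3}$$
The $L^1$ and $L^2$ norms of lacunary trigonometric sums are equivalent [16, Chapter V, §8]. Therefore (3.1) implies
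$$\sum_a\Big(\sum_{j=1}^Jb_{a,j}^2\Big)^{1/2}\lesssim\Big\|\sum_a\xi_a\Big\|_*\|F\|_Z,\qquad b_{a,j}:=\sum_{Q\in\mathscr D_j}\psi_Q(x'_a)\,\xi_a(y_Q). \tag{3.4}$$

**Theorem 3.1.** *Let $1\le p,q\le\infty$ and $\sigma=2+(n-1)\max\{\beta(E),1/p\}$.*

(a) *If $s>\sigma$, every mapping in $B^s_{p,q}(\mathbb R^n;Y)$ is order DC.*

(b) *If $0<s<\sigma$, or if $s=\sigma$ and $q>2$, some compactly supported continuous mapping in $B^s_{p,q}(\mathbb R^n;Y)$ is not order DC.*

*Proof.* Write $\beta=\beta(E)$.

(a) Choose a finite $m\in[1,p]$, with $m=1$ or $m<1/\beta$, such that $\tau:=2+d/m<s$. By Lemma 2.2(b), (B1) and (B2), it is enough to prove that $[F]_R<\infty$ for $F\in B^\tau_{m,1}$.

Take a real Schwartz function $\theta$ whose Fourier transform equals $1$ near $\operatorname{cl}B_2$ and is supported in $B_\pi$. The sampling formula and (2.2) give
$$\Delta_jF(x)=\sum_{k\in\mathbb Z^n}\theta(2^jx-k)\,y_{j,k},\qquad \sum_k\|y_{j,k}\|^m\lesssim2^{jn}\|\Delta_jF\|_m^m,$$
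where $y_{j,k}=\Delta_jF(2^{-j}k)$. We group the samples along coordinate hyperplanes. For $1\le i\le n$ and $l\in\mathbb Z$, Lemma 2.1(c) provides an upper bound $z_{i,j,l}\in E$ of $\{\pm y_{j,k}:k_i=l\}$, with
$$\sum_l\|z_{i,j,l}\|^m\lesssim2^{jn}\|\Delta_jF\|^m_m.$$
Define the continuous mappings
$$H_{i,j}(t):=C4^j\sum_l(1+|2^jt-l|)^{-2}z_{i,j,l}.$$
They satisfy $\|H_{i,j}\|_{L^m(\mathbb R;Y)}\lesssim2^{j\tau}\|\Delta_jF\|_m$. Since $|D^2\theta(x)|\lesssim\prod_i(1+|x_i|)^{-2}$, for $C$ large we have
$$|D^2(\xi\circ\Delta_jF)(x)|\le\xi(H_{i,j}(x_i))\qquad\text{for every }i\text{ and every }\xi\in E^+. \tag{3.5}$$
Now let
$$G_j(x):=\sum_{i=1}^n\int_0^{x_i}(x_i-t)H_{i,j}(t)\,dt.$$
The Hessian of $\xi\circ G_j$ is diagonal. By (3.5), each diagonal entry is at least the operator norm of $D^2(\xi\circ\Delta_jF)(x)$. Thus $G_j$ is an $E$-control of $\Delta_jF$, and $[\Delta_jF]_R\lesssim2^{j\tau}\|\Delta_jF\|_m$. We conclude by (2.1).

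(b) Let $Z$ be the subspace of $B^\sigma_{p,q}$ formed by the mappings supported in $K_2$, and suppose that it consists of order DC mappings. By (B1), it suffices to deduce that $q\le2$.

Assume first that $1/p\ge\beta$. Take $\xi\in E^+$ and $y\in Y$ with $\xi(y)=1$. In (3.2), put $y_Q=y$ if $0\in Q$, and $y_Q=0$ otherwise. With the single pair $(\xi,0)$, (3.3) and (3.4) give $J^{1/2}\lesssim J^{1/q}$. Hence $q\le2$.

Assume now that $\beta>1/p$. The numbers $\lambda_k=2^{-kd\beta}\kappa(2^{kd})$ are at least $1$. Whether they are bounded or not, there is $c>0$ such that $\lambda_J\ge c\max_{k\le J}\lambda_k$ for infinitely many $J$. Fix such a $J$. By Lemma 2.1(a), there are $\xi_a\in E^+$, indexed by $a\in\mathscr D_J$, with
$$\Big\|\sum_a\xi_a\Big\|_*\le1,\qquad\sum_a\|\xi_a\|_*\ge\tfrac12\kappa(2^{Jd}).$$
Choose $x'_a\in a$. For $Q\in\mathscr D_j$, $j\le J$, let $\zeta_Q=\sum_a\psi_Q(x_a')\xi_a$. Since $\zeta_Q-\sum_{a\subset Q}\xi_a\in E^+$, Lemma 2.1(a) yields
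$$\sum_{a\subset Q}\|\xi_a\|_*\le\kappa(2^{(J-j)d})\,\kappa(2)\,\|\zeta_Q\|_*.$$
Therefore
$$\sum_{Q\in\mathscr D_j}\|\zeta_Q\|_*\gtrsim\frac{\kappa(2^{Jd})}{\kappa(2^{(J-j)d})}, \tag{3.6}$$
and the right-hand side is at least $c2^{jd\beta}$ by the choice of $J$.

Choose $y_Q$ of norm $2^{-jd\beta}$ with $\zeta_Q(y_Q)\ge\frac12\|\zeta_Q\|_*\|y_Q\|$. Then, for every $1\le j\le J$,
$$\sum_ab_{a,j}=\sum_{Q\in\mathscr D_j}\zeta_Q(y_Q)\gtrsim1.$$
By Minkowski's inequality, the left-hand side of (3.4) is $\gtrsim J^{1/2}$. By (3.3) with $\gamma=\beta$, the right-hand side is $\lesssim J^{1/q}$. Again $q\le2$. □

**Corollary 3.1.** (a) *Let $s>0$ be a noninteger. Every mapping in $\mathscr C^s(\mathbb R^n;Y)$ is order DC if and only if $s>2+(n-1)\beta(E)$.*

(b) *For any Banach space $Y$, every mapping in $B^s_{p,q}(\mathbb R^n;Y)$ is delta convex if $s>2+(n-1)/p$.*

(c) *Let $n\ge2$ and let $Y$ be reflexive. Every delta convex mapping $\mathbb R^n\to Y$ is order DC if and only if $E$ is solid.*

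*Proof.* Part (a) is the case $p=q=\infty$ of the theorem.

(b) The cone $\{(y,t):\|y\|\le t\}\subset Y\times\mathbb R$ is solid, so its function $\kappa$ is bounded and its index is $0$. Let $(G,g)$ be a control of $(F,0)$ for this cone. If $\|\xi\|_*\le1$, then $g+\xi\circ(G+F)$ and $g-\xi\circ(G-F)$ are convex, and so is their mean $g+\xi\circ F$.

(c) Sufficiency is known [5], [6, Proposition 2.2(b)]. For necessity, let $Z$ be the space of $\mathscr C^2$ mappings supported in $K_2$, all of which are delta convex. For any $J$, choose $\xi_a$ and $\zeta_Q$ as above. Keep only the term $j=J$ in (3.2), with unit vectors $y_Q$ such that $\zeta_Q(y_Q)\ge\frac12\|\zeta_Q\|_*$. Then $\|F\|_Z\lesssim1$, and (3.4) and (3.6) show that $\kappa$ is bounded.

Take $C>\sup\kappa$. The weakly compact sets $\{z\in C\mathbb B_Y:y\le_Ez\}$, $y\in\mathbb B_Y$, have the finite intersection property. A common point $z$ satisfies $z+\mathbb B_Y\subset E$. □

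**Remark 3.1.** For the positive cone of an infinite dimensional $L^r(\mu)$, $1\le r<\infty$, we have $\kappa(N)=N^{1/r}$, so $\beta(E)=1/r$. The upper bound follows by taking $z=(\sum_i|y_i|^r)^{1/r}$, and the lower bound by taking disjoint positive unit vectors.

The same value is obtained for the positive semidefinite cone in the self-adjoint Schatten class of order $r$ on $\ell_2$. The same $z$ works because $t^{1/r}$ is operator monotone, and orthogonal rank one projections give the lower bound.

## 4. A SQUARE FUNCTION CRITERION FOR DC FUNCTIONS

In Theorem 3.1(a), the controls of the different scales were simply added. The critical case requires cancellation between scales. For a bounded continuous function $f:\mathbb R^n\to\mathbb R$, let
$$Sf:=\Big(\sum_{j\ge0}(4^jf_j^*)^2\Big)^{1/2}.$$
We shall dominate $D^2f$ by the derivative of a vector field, which need not be a gradient. The next lemma converts such a field into a control. Its proof uses an elliptic equation only at the points where the solution touches its convex envelope, a device familiar from Alvarez, Lasry and Lions [17].

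**Lemma 4.1.** *Let $f:\mathbb R^n\to\mathbb R$ and $u:\mathbb R^n\to\mathbb R^n$ be smooth, and suppose that*
$$|\langle D^2f(x)h,h\rangle|\le\langle Du(x)h,h\rangle\qquad\text{for all }x,h\in\mathbb R^n.$$
*Then $[f]_R\lesssim\int_{B_{R+2}}|u|$.*

*Proof.* The field $u$ is monotone, so $\langle u(x),y-x\rangle_+\le|u(y)|$ when $|y-x|\le1$. Integration in $y$ gives $\sup_{B_{R+1}}|u|\lesssim\int_{B_{R+2}}|u|$. By homogeneity, it suffices to prove that $[f]_R\lesssim1$ when $|u|\le1/4$ on $B_{R+1}$.

Take $\chi\in\mathscr C_c^\infty(B_{R+1})$ with $0\le\chi\le1$, $\chi=1$ on $B_R$ and $|\nabla\chi|\le2$. Let $U(x)=x+\chi(x)u(x)$, and let $M(x)$ be the symmetric part of $DU(x)$. Then $DU$ is bounded, and
$$M\ge\tfrac12I\ \text{ on }\mathbb R^n,\qquad M\ge\pm D^2f\ \text{ on }B_R. \tag{4.1}$$

For $L>0$, the operator $w\mapsto-\operatorname{div}U(y+\nabla w)$ from $H^1_0(B_L)$ to its dual is Lipschitz and strongly monotone, hence onto. So there is $w\in H_0^1(B_L)$ such that $V(y)=|y|^2/2+w(y)$ solves
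$$\operatorname{div}U(\nabla V)=n\quad\text{in }B_L. \tag{4.2}$$
By difference quotients, $V\in H^2_{\rm loc}$, and each $\partial_kV$ solves the uniformly elliptic equation $\operatorname{div}(DU(\nabla V)\nabla\partial_kV)=0$. The De Giorgi–Nash theorem shows that $\nabla V$ is locally Hölder continuous. The Schauder theory for this equation then gives $V\in\mathscr C^2(B_L)$ (see [18, Chapter 8]). No quantitative form of this regularity is needed.

Equation (4.2) can also be written as $\operatorname{div}\nabla w=-\operatorname{div}((\chi u)(\nabla V))$, where $|\chi u|\le1$. The global bound for the Dirichlet problem [18, Theorem 8.16], applied on $B_1$ to $w(L\,\cdot)/L$, gives $|w|\le C_0L$, with $C_0$ depending only on $n$.

Fix $L=8(R+2C_0+1)$, and define the convex function
$$g(x):=\sup_{y\in B_L}\big(\langle x,y\rangle-V(y)\big).$$
Let $x\in B_R$. The expression in parentheses is at least $-C_0L$ at $y=0$, and it is smaller than $-C_0L$ if $|y|\ge L/2$. Hence the supremum is attained at an interior point $y$, and $|g(x)|\le(R+C_0)L$.

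At this point, $\nabla V(y)=x$ and $N:=D^2V(y)\ge0$. Writing $M=M(x)$, equation (4.2) says that $\operatorname{tr}(MN)=n$. Thus $M^{1/2}NM^{1/2}\le nI$, that is, $MNM\le nM$. Given $h$, put $k=Mh/n$ and use $y\pm tk$ in the suprema defining $g(x\pm th)$. As $t\to0$, we obtain
$$g(x+th)+g(x-th)-2g(x)\ge t^2\big(2\langle h,k\rangle-\langle Nk,k\rangle\big)+o(t^2)\ge\frac{t^2}n\langle Mh,h\rangle+o(t^2).$$
By (4.1), the continuous functions $ng\pm f$ have nonnegative lower second symmetric derivatives at every point of every segment in $B_R$. They are therefore convex [16, Chapter I, §10]. So $ng$ is a control of $f$, and $[f]_R\le n(R+C_0)L$. □

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R$ be bounded and continuous, with $Sf\in L^1_{\rm loc}$. Suppose that a convex function $\Phi:\mathbb R^n\to\mathbb R$ satisfies*
$$D^2\Phi\ge(Sf)\,I$$
*in the sense of distributions. Then $f$ is DC, and $[f]_R\lesssim\sup_{B_{R+4}}|\Phi|$ for every $R>0$.*

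In the proof we divide a squared partial sum by the running square function. This is borrowed from Garsia's treatment of martingale inequalities [19]. A different link between martingales and DC functions appears in [20].

*Proof.* By homogeneity and Lemma 2.2(b), it suffices to show that $[f]_R\lesssim1$ if $|\Phi|\le1$ on $B_{R+4}$. We first bound $[f^{(J)}]_R$ independently of $J$.

*Step 1: smooth majorants.* Let $\nu$ be a smooth probability density supported in $B_1$, and let $\nu_j=2^{jn}\nu(2^j\cdot)$. Put $a_0=1+\nu*f_0^*$, and $a_j=4^j\nu_j*f_j^*$ for $j\ge1$. By (2.2),
$$|D^l\Delta_jf|\lesssim2^{j(l-2)}a_j\quad(l=1,2,3),\qquad|\nabla a_j|\lesssim2^ja_j.$$
Define
$$c_k:=\sum_{j\le k}2^{-(k-j)/4}a_j,\qquad T_k:=\Big(\sum_{j\le k}c_j^2\Big)^{1/2}\ge1,\qquad P_k:=D^2f^{(k)}.$$
For $j\le k$ we have $a_j\le c_j\le2^{(k-j)/4}c_k$ and $|\nabla c_j|\lesssim2^jc_j$. Summing geometric series, and using the Cauchy–Schwarz inequality for the last estimate, we get for $k\ge1$
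$$|\nabla T_k|\lesssim\frac{2^kc_k^2}{T_k},\qquad|DP_{k-1}|\lesssim2^kc_k,\qquad|P_{k-1}|\lesssim\sqrt k\,T_k. \tag{4.3}$$

*Step 2: a telescoping inequality.* For $k\ge1$, consider the smooth vector field
$$v_k:=\frac{2}{T_k}\,P_{k-1}\nabla\Delta_kf.$$
By (4.3), $|v_k|\lesssim\sqrt k\,2^{-k}c_k$. So $v:=\sum_{k=1}^Jv_k$ satisfies $|v|\lesssim T_J$.

Fix a unit vector $h$, and write $b=P_{k-1}h$ and $e=(D^2\Delta_kf)h$. Then $P_kh=b+e$ and $|e|\lesssim c_k$. Differentiating $\langle v_k,h\rangle=2T_k^{-1}\langle b,\nabla\Delta_kf\rangle$ in the direction $h$, we find
$$\langle Dv_k\,h,h\rangle=\frac{2\langle b,e\rangle}{T_k}+\frac{2\langle\partial_hb,\nabla\Delta_kf\rangle}{T_k}-\frac{2\langle b,\nabla\Delta_kf\rangle\,\partial_hT_k}{T_k^2}.$$
Since $|\nabla\Delta_kf|\lesssim2^{-k}c_k$, (4.3) gives
$$\frac{2\langle b,e\rangle+|e|^2}{T_k}\le\langle Dv_k\,h,h\rangle+C\frac{c_k^2}{T_k}+C\frac{|b|\,c_k^3}{T_k^3}.$$
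On the other hand,
$$\frac1{T_{k-1}}-\frac1{T_k}=\frac{c_k^2}{T_kT_{k-1}(T_k+T_{k-1})}\ge\frac{c_k^2}{2T_k^3}.$$
Consequently,
$$\frac{|P_kh|^2}{T_k}-\frac{|P_{k-1}h|^2}{T_{k-1}}\le\langle Dv_k\,h,h\rangle+C\frac{c_k^2}{T_k}+\frac{c_k^2}{T_k^3}\Big(C|b|c_k-\frac{|b|^2}2\Big).$$
The last bracket is at most $C^2c_k^2/2\le C^2T_k^2/2$. Moreover, $c_k^2/T_k\le2(T_k-T_{k-1})$ and $|P_0h|^2/T_0\lesssim T_0$. Summing over $k$, we arrive at
$$|\langle P_Jh,h\rangle|\le T_J+\frac{|P_Jh|^2}{T_J}\le\langle Dv\,h,h\rangle+C_1T_J. \tag{4.4}$$

*Step 3: conclusion.* By Young's inequality for sequences and the last part of (2.2),
$$T_J\lesssim\Big(\sum_{j\le J}a_j^2\Big)^{1/2}\lesssim1+\Big(\sum_{j\le J}(4^jf_j^*)^2\Big)^{1/2}\lesssim1+\nu_J*Sf.$$
Hence, for a suitable constant $C_2$, the smooth convex function $\Psi=C_2(|x|^2/2+\nu_J*\Phi)$ satisfies $D^2\Psi\ge C_1T_JI$. We have $|\Psi|\lesssim1$ on $B_{R+3}$, and so $|\nabla\Psi|\lesssim1$ on $\operatorname{cl}B_{R+2}$. By the divergence theorem,
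$$\int_{B_{R+2}}|v|\lesssim\int_{B_{R+2}}T_J\lesssim\int_{B_{R+2}}\operatorname{div}\nabla\Psi\lesssim1.$$
By (4.4), Lemma 4.1 applies to $f^{(J)}$ and $u=v+\nabla\Psi$. It provides controls $g_J$ of $f^{(J)}$ with $|g_J|\lesssim1$ on $B_R$. A subsequence of these convex functions converges locally uniformly, while $f^{(J)}\to f$ pointwise. The limit is a control of $f$ on $B_R$ with the same bound. □

**Corollary 4.1.** *Let $f:\mathbb R^n\to\mathbb R$ be bounded and continuous. Suppose that, for each $i=1,\dots,n$, there is $H_i\in L^1_{\rm loc}(\mathbb R)$ with $Sf(x)\le H_i(x_i)$ almost everywhere. Then $f$ is DC and*
$$[f]_R\lesssim\sum_{i=1}^n\int_{-R-4}^{R+4}H_i(t)\,dt.$$

*Proof.* Apply Theorem 4.1 with $\Phi(x)=\sum_i\int_0^{x_i}(x_i-t)H_i(t)\,dt$. □

## 5. THE CRITICAL CASE FOR REAL FUNCTIONS AND $L^r$-VALUED MAPPINGS

**Theorem 5.1.** *Let $Y$ be an infinite dimensional space $L^r(\mu)$, $1\le r<\infty$, with its positive cone, or let $Y=\mathbb R$ and put $r=\infty$. Let $s>0$, $1\le p,q\le\infty$ and $m=\min\{p,r\}$. Every mapping in $B^s_{p,q}(\mathbb R^n;Y)$ is order DC if and only if*
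$$s>2+\frac{n-1}m,\qquad\text{or}\qquad s=2+\frac{n-1}m\ \text{ and }\ q\le\min\{m,2\}.$$

*Proof.* Here $\beta(E)=1/r$. By Theorem 3.1, only the case $s=\sigma=2+d/m$ remains, and $q\le2$ is necessary in that case. For sufficiency we may assume $q=\min\{m,2\}$, by (B1).

*Sufficiency for $Y=\mathbb R$.* Here $m=p$. Given $f\in B^\sigma_{p,q}$, let
$$M_{i,j}(t):=4^j\sup\{f^*_j(x):x_i=t\},\qquad H_i:=\Big(\sum_jM_{i,j}^2\Big)^{1/2}. \tag{5.1}$$
Then $Sf(x)\le H_i(x_i)$. If $p<\infty$, averaging the last inequality of (2.2) over a disc of radius $2^{-j}$ in the hyperplane $\{x_i=t\}$ gives
$$M_{i,j}(t)^p\lesssim4^{jp}2^{jd}\int_{\{x_i=t\}}(f_j^*)^p.$$
Hence $\|M_{i,j}\|_{L^p(\mathbb R)}\lesssim2^{j\sigma}\|\Delta_jf\|_p$, and this also holds for $p=\infty$. Using first $q\le2$ and then Minkowski's inequality with $q\le p$, we get
$$\|H_i\|_p\le\Big\|\Big(\sum_jM_{i,j}^q\Big)^{1/q}\Big\|_p\le\Big(\sum_j\|M_{i,j}\|_p^q\Big)^{1/q}\lesssim\|f\|_{B^\sigma_{p,q}}.$$
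By Corollary 4.1, $f$ is DC and
$$[f]_R\lesssim\|f\|_{B^{2+d/p}_{p,\min\{p,2\}}}. \tag{5.2}$$

*Sufficiency for $Y=L^r(\mu)$.* By (B2) and Lemma 2.2(b), it is enough to prove that $[F]_R<\infty$ for $F\in B^\sigma_{m,q}(\mathbb R^n;Y)$. Consider first a finite sum $F=\sum_lf_l\mathbf 1_{A_l}$, with Schwartz functions $f_l$ and disjoint sets $A_l$ of finite measure. If $g_l$ is a control of $f_l$, then $\sum_lg_l\mathbf 1_{A_l}$ is an $E$-control of $F$. By (5.2) with $m$ in place of $p$,
$$[F]_R\lesssim\Big(\sum_l\mu(A_l)\|f_l\|^r_{B^\sigma_{m,q}}\Big)^{1/r}\le\|F\|_{B^\sigma_{m,q}(\mathbb R^n;Y)}.$$
The last step uses Minkowski's inequality twice, with $q\le r$ and with $m\le r$. These finite sums form a dense subspace, by (B4). So every element of the space is the sum of an absolutely convergent series of them, and (2.1) finishes the argument.

It remains to show that $q\le m$ is necessary. Suppose that $Z=B^\sigma_{p,q}(\mathbb R^n;Y)$ consists of order DC mappings.

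*Necessity when $m=p$.* Take $\eta_0\in\mathscr C_c^\infty((0,1))$ equal to $1$ on $[1/4,3/4]$. Let $Q_j\in\mathscr D_j$ contain $0$, and put
$$f(t,x')=\sum_{j=J+1}^{2J}4^{-j}\eta_0\big(Jt-(j-J-1)\big)\cos(2^{j+1}\pi t)\,\psi_{Q_j}(x').$$
The $j$-th term is supported in a set of measure $\lesssim2^{-jd}/J$, and $2J\le2^j$. So (B3) gives $\|f\|_{B^\sigma_{p,q}}\lesssim J^{1/q-1/p}$. The terms are supported in disjoint intervals of the variable $t$, and each contributes $\gtrsim1/J$ to $\int_0^1|\partial_t^2f(t,0)|\,dt$. Apply (3.1) to $F=fy$ and the pair $(\xi,0)$, where $\xi\in E^+$ and $\xi(y)=1$. We obtain $1\lesssim J^{1/q-1/p}$, whence $q\le p$.

*Necessity when $m=r<p$.* Let $r'$ be the conjugate exponent of $r$. For all $Q\in\mathscr D_j$ and $1\le j\le J$, choose pairwise disjoint sets of finite positive measure. Let $e_Q$ and $e_Q^*$ be their indicators, normalized in $L^r$ and $L^{r'}$, respectively.

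In (3.2), take $y_Q=2^{-jd/r}e_Q$. Use the pairs $(\xi_Q,x'_Q)$, with $\xi_Q=2^{-jd/r'}e^*_Q$ and $x_Q'\in Q$, from all generations. Then $b_{Q,j}=2^{-jd}$ for $Q\in\mathscr D_j$, and $\|\sum_Q\xi_Q\|_*=J^{1/r'}$. By (3.3) with $\gamma=1/r$ and (3.4), $J\lesssim J^{1/r'+1/q}$. Hence $q\le r$. □

The case $Y=\mathbb R$, $p=\infty$ has an elementary formulation. Let
$$\omega_3(f,t):=\sup_{x\in\mathbb R^n,\ |h|\le t}|f(x+3h)-3f(x+2h)+3f(x+h)-f(x)|.$$

**Corollary 5.1.** *A bounded continuous function $f:\mathbb R^n\to\mathbb R$ is DC if*
$$\int_0^1\Big(\frac{\omega_3(f,t)}{t^2}\Big)^q\frac{dt}t<\infty$$
*for $q=2$. This is false for every $q>2$.*

*Proof.* The condition characterizes $B^2_{\infty,q}$ among bounded continuous functions [13, §2.5.12], so Theorem 5.1 applies. □

We next consider the Bessel potential spaces $H^{s,p}$, which are the Sobolev spaces $W^{s,p}$ when $s$ is an integer.

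**Corollary 5.2.** *Let $n\ge2$, $1<p<\infty$, $s>0$ and $\sigma=2+(n-1)/p$. Every real function in $H^{s,p}(\mathbb R^n)$ is DC if and only if $s>\sigma$, or $s=\sigma$ and $p\le2$.*

*Proof.* The inclusions $B^s_{p,1}\subset H^{s,p}\subset B^s_{p,\infty}$ settle the case $s\ne\sigma$. By the trace theorem [13, §2.7.2], restriction to a line maps $H^{\sigma,p}(\mathbb R^n)$ onto $B^2_{p,p}(\mathbb R)$. If $p>2$, the latter space contains a function that is not DC, by Theorem 5.1.

Now let $p\le2$ and $f\in H^{\sigma,p}$. By Peetre's maximal inequality [13, §§1.6 and 2.5.6], the function $A:=\sup_j2^{j\sigma}f_j^*$ belongs to $L^p$. With the notation (5.1), fix $i$ and $t$. In the hyperplane $\{x_i=t\}$, choose a disc $D_j$ of radius $2^{-j}$ at whose center $4^jf_j^*\ge M_{i,j}(t)/2$. By (2.2), $A\gtrsim2^{jd/p}M_{i,j}(t)$ on $D_j$.

Since $d\ge1$, the set $D_j\setminus\bigcup_{k\ge1}D_{j+2k}$ has at least two thirds of the measure of $D_j$. Each point lies in at most two of these sets. Therefore
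$$H_i(t)^p\le\sum_jM_{i,j}(t)^p\lesssim\int_{\{x_i=t\}}A^p.$$
Thus $H_i\in L^p(\mathbb R)$, and Corollary 4.1 applies. □

**Example 5.1.** (i) Let $1<p<\infty$. The space $W^{3,p}(\mathbb R^3)$ consists of DC functions exactly when $p\ge2$, and $W^{3,p}(\mathbb R^4)$ does so exactly when $p>3$. An embedding into $\mathscr C^{1,1}$ would require $p>3$ and $p>4$, respectively.

(ii) Order $Y=L^2(0,1)$ by its positive cone. By Plancherel's theorem, a $\mathscr C^3$ mapping $\mathbb R^3\to Y$ belongs locally to $B^3_{2,2}$. It is therefore order DC, by Theorem 5.1 and Lemma 2.2(b).

On the other hand, Theorem 3.1(b) provides a compactly supported mapping in $B^3_{\infty,\infty}(\mathbb R^3;Y)$ that is not order DC. This mapping is of class $\mathscr C^s$ for every $s<3$, so it is delta convex. Its restriction to each plane is order DC, by Corollary 3.1(a).

## 6. CONCLUSIONS

For mappings on $\mathbb R^n$, the smoothness threshold for an order DC decomposition depends on a closed convex pointed generating cone only through $\beta(E)$. In one variable this dependence disappears. In several variables, a cone of positive index requires more than $\mathscr C^{1,1}$ regularity, so the dilations used in [6] cannot in general be omitted.

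The square function criterion settles the critical case for real functions and for $L^r$-valued mappings. For a general cone, we have not decided the case $s=\sigma$, $q\le2$.
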